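# A Converse to the Cost Stability Theorems for Continuous Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

SUMMARY. — In the continuous traffic model with linear costs, the amount of tolled traffic is known to be a nonincreasing Lipschitz function of the toll level. We prove that, up to an additive constant, every such function on a compact interval occurs, if bounded data and interior origins and destinations are allowed. We also show that, on a rectangle without interior demand, every smooth cost with a smooth, strictly positive optimal flow is an $L^2$ limit of smooth costs at which the flow is not directionally differentiable.

## Un inverso dei teoremi di stabilità rispetto al costo per equilibri continui di traffico

SOMMARIO. — Si dimostra che, ammettendo dati limitati e domanda interna, ogni funzione lipschitziana non crescente su un intervallo compatto è, a meno di una costante, la risposta a un pedaggio di una rete continua con costi lineari. Anche con dati regolari e senza domanda interna, il flusso ottimale può essere privo di derivate direzionali.

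## INTRODUCTION

In [1], M. De Luca extends the stability analysis of S. Dafermos and A. Nagurney (see [2]) to the continuous model of [3], in which traffic moves in the positive directions of two axes and costs are linear. Theorem 2.1 of [1] says that the optimal flow is a Lipschitz function of the cost, and Theorem 2.2 says that this dependence is monotone. For the design of tolls one would like more, and first of all a derivative.

The neighbouring theories suggest that one-sided derivatives should exist. They do in finite networks with smooth, strongly monotone costs (see [4], [5]); with linear costs the flow is even piecewise linear in the toll. By the theorems of Mignot and Haraux (see [6], [7]), they also exist for linear coercive variational inequalities on polyhedric sets. This covers the obstacle problem and the nonnegative cone of $L^2$, also under finitely many linear constraints (see [8]).

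On the other hand, Kruskal [9] and Shapiro [10] built special convex sets whose projections are not directionally differentiable. Christof and Wachsmuth found natural sets that are not polyhedric [11], and [12] contains an abstract criterion for differentiability. These results do not decide the question for the convex set of [1], which is the nonnegative cone cut by the conservation law.

In this paper we show that the two theorems of [1] have a converse. They imply that the amount of tolled traffic is a nonincreasing function of the toll level, with an explicit Lipschitz bound. We realize *every* nonincreasing function whose Lipschitz constant is strictly below that bound (Sec. 2). In particular, one-sided derivatives can fail at all points of any prescribed null set. The costs remain linear, so the whole nonlinearity comes from the sign constraint.

That construction uses discontinuous data and interior demand. Neither is needed for the loss of differentiability, which we find in $C^\infty$ networks near any smooth rectangular network with smooth, strictly positive flow and no interior demand (Secs. 3 and 4). There we borrow from [9] and [10] the idea of accumulating corners at smaller and smaller scales. The observation that a null set of positive capacity can carry curvature appears in [11].

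## 1. - Assumptions and preliminaries

Let $\Omega=]0,a_1[\times]0,a_2[$. We write $(\cdot|\cdot)$ for the scalar product of $\mathbb R^2$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega,\mathbb R^2)$. Inequalities between vectors are componentwise. A travel demand $(\varphi,t)$ defines the set

$$K=\{u\in H^1(\Omega,\mathbb R^2):\ u\ge0,\ u|_{\partial\Omega}=\varphi,\ \operatorname{div}u+t=0\},$$

which must be nonempty. Its closure in $L^2$ is $\overline K$.

The total cost is $(Au|u)+2(f|u)$, where $f\in L^2$ and $A(x)$ is a bounded symmetric matrix with $A\ge\nu I$, $\nu>0$. As in [1], the optimal flow $u=u(A,f)$ is the unique solution of

$$u\in\overline K,\qquad \langle Au+f,z-u\rangle\ge0\quad\forall z\in\overline K.\tag{1.1}$$

For $u=u(A,f)$ and $u^*=u(A,f^*)$, the sum of the two inequalities gives Theorems 2.2 and 2.1 of [1] in the form

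$$\nu\|u-u^*\|^2\le-\langle f-f^*,u-u^*\rangle,\qquad \nu\|u-u^*\|\le\|f-f^*\|.\tag{1.2}$$

The *response* to a toll $b\in L^2(\Omega,\mathbb R^2)$ is

$$R(\theta)=\langle b,\ u(A,f+\theta b)-u(A,f)\rangle,\qquad -1\le\theta\le1 .$$

Negative components of $b$ are allowed. By (1.2), $R$ is nonincreasing and its Lipschitz constant is at most $\|b\|^2/\nu$.

We set

$$\operatorname{rot}V=(\partial_2V,-\partial_1V),\qquad H=\{\operatorname{rot}V:V\in H^1_0(\Omega)\}.$$

Differences of elements of $\overline K$ lie in $H$, and gradients of $H^1$ functions are orthogonal to $H$. In particular, adding a constant vector to $f$ changes nothing, so all the fields $f$ built below can be made positive.

We also fix $\rho=x_1x_2(a_1-x_1)(a_2-x_2)$ and a smooth nondecreasing function $\chi$, equal to $0$ on $]-\infty,1/2]$ and to $1$ on $[1,\infty[$.

LEMMA 1.1: Let $u\in\overline K$. If there is $\lambda\in L^2$ with $\lambda\ge0$, $(\lambda|u)=0$ and $Au+f-\lambda\perp H$, then $u=u(A,f)$.

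PROOF: For $z\in\overline K$ we have $\langle Au+f,z-u\rangle=\langle\lambda,z\rangle\ge0$. ∎

LEMMA 1.2: Let $w\in K$ be continuous in $\overline\Omega$, with both components positive in $\Omega$. Then every bounded field $u\ge0$ with the same divergence and normal trace as $w$ belongs to $\overline K$.

PROOF: Write $u-w=\operatorname{rot}V$, with $V$ Lipschitz and zero on $\partial\Omega$. For $0<s<1$, the function $V_s=\operatorname{sgn}(V)(|V|-s)^+$ has compact support. Moreover $w+\operatorname{rot}V_s\ge0$, since this field equals $u$ or $w$ almost everywhere.

If $j$ is a sufficiently concentrated mollifier, then on a compact neighbourhood of the support of $V_s$

$$w+(1-s)\operatorname{rot}(V_s*j)\ge w-(1-s)\,w*j\ge0 .$$

Elsewhere the left side equals $w$, so it belongs to $K$. Concentrate $j$, and then let $s\to0$. ∎

## 2. - Networks with a prescribed response

We prove the following:

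THEOREM 2.1: Let $R:[-1,1]\to\mathbb R$ be nonincreasing, with $R(0)=0$ and Lipschitz constant $k$, and let $\Lambda>k$. Then $R$ is the response of a network on the unit square in which $A=I$, the data $f,b,t$ are bounded, $\varphi$ has zero normal component, and $\|b\|^2=\Lambda$. In general one cannot take $\Lambda=k$.

In this network the origins lie below the diagonal $x_1+x_2=1$, and the destinations are their mirror images. A line $x_1-x_2=d$ separates the users who start eastwards from those who start northwards. We choose the cost so that the toll translates this line at constant speed. The slope of the response then reproduces the density of origins on the line.

PROOF: Multiplying $\varphi,t,f,b$ by $m>0$ multiplies both $R$ and $\|b\|^2$ by $m^2$. Hence we may assume $k<\Lambda=1$.

*a) The toll.* Put

$$\xi=x_1-x_2,\qquad \ell=1-x_1-x_2,\qquad D=\Omega\cap\{\ell>0\},\qquad x^*=(1-x_2,1-x_1).$$

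We extend a field $g$ from $D$ to $\Omega$ by $g(x^*)=(g_2(x),g_1(x))$. The component normal to the diagonal is then continuous, and the divergence is extended oddly. If a Lipschitz function vanishes on the diagonal, the gradient of its odd extension is the extension of its gradient.

Choose $0<\delta\le1/4$ with $(1+2\delta)k\le(1-\delta)^2$. In $D$ set

$$b=\big(\mathbf 1_{\{\xi>-\delta\}},\,-\mathbf 1_{\{\xi<\delta\}}\big).$$

The norm $\gamma=\|b\|$ of the extended field satisfies $\gamma^2\le1+2\delta$. We normalize $b$ in step *e*).

For a field $g$ on $D$, the costs of reaching the diagonal eastwards and northwards are

$$P_1g(x)=\int_{x_1}^{1-x_2}g_1(s,x_2)\,ds,\qquad P_2g(x)=\int_{x_2}^{1-x_1}g_2(x_1,s)\,ds .$$

Thus $\partial_iP_ig=-g_i$. The functions $P_ib$ are Lipschitz, and

$$\beta:=P_1b-P_2b=\ell+\big(\ell-(|\xi|-\delta)^+\big)^+ .$$

The last term is nonincreasing in $x_1$ and in $x_2$. Therefore

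$$\beta\ge\ell,\qquad \beta=2\ell\ \text{ if }|\xi|\le\delta,\qquad \partial_1\beta\le-1,\qquad\partial_2\beta\le-1.\tag{2.1}$$

*b) The demand.* Let $d_0=\delta/2$ and $J=[d_0-\eta,d_0+\eta]$, where $0<\eta\le\delta/8$ will be small. We define a nondecreasing Lipschitz function $T$. To the left of $J$ it is the identity. On $J$,

$$T'(d)=-\frac{\gamma^2R'(\theta)}{(1-d)^2}\in[0,1],\qquad d=d_0+\eta\theta .\tag{2.2}$$

To the right of $J$ it has slope $2$ until it meets the identity, with which it then coincides. The function $\Sigma(s)=s-T(s)$ is supported in $[d_0-\eta,d_0+3\eta]$, and satisfies $0\le\Sigma\le2\eta$ and $|\Sigma'|\le1$.

Set $t=-T'(\xi)$ in $D$ and $t=T'(\xi)$ in $\Omega\setminus D$. We need a field $w$ as in Lemma 1.2, and we build it as a sum $w^0+w^1+w^2$.

Let $h=\operatorname{dist}(x,\partial\Omega)$. The polynomial field $\operatorname{rot}(\rho\xi)$ is tangent to $\partial\Omega$ and nonnegative there, so its components are at least $-Ch$ in $\Omega$. For small $c>0$, the field

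$$w^0=(h,h)+c\operatorname{rot}(\rho\xi)$$

is therefore positive in $\Omega$. Its divergence is $1$ in $D$ and $-1$ in $\Omega\setminus D$. It has the mirror symmetry of *a*), and $w^0_1(x_1,0)=cx_1^2(1-x_1)$.

Let $w^1$ be the extension of $-\Sigma(\xi)(1-\chi(4x_2))e_1$. It is Lipschitz, tangent to $\partial\Omega$ and bounded by $2\eta$. In $\overline D$ it is supported in $\{\delta/4\le\xi\le\delta,\ x_2\le1/4\}$, where $w^0_1$ has a positive minimum.

Let $q$ be the odd extension of $-\Sigma'(\xi)\chi(4x_2)$. It has mean zero, vanishes outside $Q=]1/8,7/8[^2$, and satisfies $\|q\|_{L^4}\le C\eta^{1/4}$. By Bogovskiĭ's theorem [13], every $q\in L^4(Q)$ of mean zero is the divergence of a field $w^2\in W^{1,4}_0(Q)$ of norm at most $C\|q\|_{L^4}$. Extended by zero, $w^2$ is continuous and bounded by $C\eta^{1/4}$.

For small $\eta$, then, $w=w^0+w^1+w^2\in H^1\cap C(\overline\Omega)$ is positive in $\Omega$, tangent to $\partial\Omega$, and satisfies $\operatorname{div}w+t=0$. We take $\varphi=w|_{\partial\Omega}$.

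*c) The flows and the cost.* For $d\in J$ define in $D$

$$u^d=\Big([T(\xi)-T(d)]^+,\ [T(\min\{d,x_1\})-T(\xi)]^+\Big).$$

This field is Lipschitz in $D$, horizontal for $\xi>d$ and vertical for $\xi<d$. Its divergence is $T'(\xi)$, and its normal component vanishes on the axes. By Lemma 1.2 its extension belongs to $\overline K$. Direct integration gives

$$\begin{aligned}P_1u^d&=\int_\xi^{\xi+\ell}T-\ell\,T(d)&&\text{if }\xi\ge d,\\ P_2u^d&=\ell\,T(\min\{d,x_1\})-\int_{\xi-\ell}^{\xi}T&&\text{if }\xi\le d.\end{aligned}\tag{2.3}$$

Let $\Theta$ be the Lipschitz function with $\Theta(d_0)=0$, slope $1$ on $J$ and slope $4$ elsewhere. By (2.1),

$$\Theta'\ge T',\qquad \beta\,\Theta'(\xi)\ge2\ell\,T'(\xi).\tag{2.4}$$

In $D$ we define

$$Y=\int_{\xi-\ell}^{\xi+\ell}T-2\ell\,T(\xi),\qquad F=Y+\beta\,\Theta(\xi),\qquad f=(0,-\partial_2F).$$

The function $F$ is Lipschitz and vanishes for $\ell=0$. Hence $f$ is bounded, $P_1f=0$ and $P_2f=F$. Note that $f$ does not depend on $d$.

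*d) Optimality.* We claim that

$$u\big(I,f+(d-d_0)b\big)=u^d\qquad\forall d\in J.\tag{2.5}$$

Put $g=u^d+f+\Theta(d)b$. Then

$$Z:=P_2g-P_1g=P_2u^d-P_1u^d+Y+\beta\,\big(\Theta(\xi)-\Theta(d)\big).$$

On the line $\xi=d$ we have $x_1>d$, and (2.3) gives $Z=0$. So the function $\pi$, equal to $P_1g$ for $\xi\ge d$ and to $P_2g$ for $\xi\le d$, is Lipschitz in $D$. It vanishes on the diagonal. The field $\lambda=g+\nabla\pi$ is

$$\lambda=(\partial_1Z,\,0)\ \text{ for }\xi<d,\qquad \lambda=(0,\,-\partial_2Z)\ \text{ for }\xi>d .$$

Thus $(\lambda|u^d)=0$, and it remains to check the sign of $\lambda$.

For $\xi<d$ we have $\partial_1P_1u^d=0$. Since $\partial_1(\xi+\ell)=0$, (2.3) gives

$$\partial_1(P_2u^d+Y)=T(\xi)-T(\min\{d,x_1\})+\ell\,T'(x_1)\mathbf 1_{\{x_1<d\}}-2\ell\,T'(\xi).$$

The right side is at least $T(\xi)-T(d)-2\ell\,T'(\xi)$. By (2.1) and (2.4),

$$\partial_1\big[\beta(\Theta(\xi)-\Theta(d))\big]\ge\beta\,\Theta'(\xi)+\Theta(d)-\Theta(\xi)\ge2\ell\,T'(\xi)+T(d)-T(\xi).$$

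Adding, we obtain $\partial_1Z\ge0$.

For $\xi>d$ we have $\partial_2P_2u^d=0$ and $\partial_2(\xi-\ell)=0$. In the same way,

$$\partial_2(P_1u^d-Y)=T(d)-T(\xi)-2\ell\,T'(\xi),$$

$$-\partial_2\big[\beta(\Theta(\xi)-\Theta(d))\big]\ge2\ell\,T'(\xi)+T(\xi)-T(d).$$

Adding, we obtain $-\partial_2Z\ge0$. Extend $\pi$ oddly; then Lemma 1.1 proves (2.5).

*e) The response.* In $D$, $u^d_1$ is the primitive in $x_1$ of $T'(\xi)\mathbf 1_{\{\xi>d\}}$, and $u^d_2$ is the primitive in $x_2$ of $T'(\xi)\mathbf 1_{\{\xi<d\}}$, both starting from the axes. By Fubini's theorem and symmetry,

$$\langle b,u^d\rangle=2\int_DT'(\xi)\,P_1b\,dx-2\int_{D\cap\{\xi<d\}}T'(\xi)\,\beta\,dx .$$

Here $dx=\frac12\,d\xi\,d\ell$ and $0<\ell<1-|\xi|$, while $\beta=2\ell$ for $\xi\in J$. So $d\mapsto\langle b,u^d\rangle$ is Lipschitz on $J$, with derivative $-T'(d)(1-d)^2$.

Now multiply $\varphi,t,f$ by $1/(\gamma\eta)$, and use the toll $b/\gamma$, which has norm one. By (2.5), the optimal flow at level $\theta$ is $u^{d_0+\eta\theta}/(\gamma\eta)$. The response has derivative $-T'(d)(1-d)^2/\gamma^2$, which equals $R'(\theta)$ by (2.2).

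*f) The case $\Lambda=k$.* Let $R'=0$ for $|\theta|<1/2$ and $R'=-1$ elsewhere. Suppose that $R$ is a response with $A=I$ and $\|b\|=1$, and call $u_\theta$ the optimal flows.

By (1.2), $u_\theta=u_0$ for $|\theta|\le1/2$, and $\|u_{\pm1}-u_0\|\le1/2$. Since $R(\pm1)=\mp1/2$, equality holds in the Schwarz inequality, and $u_{\pm1}=u_0\mp b/2$. Testing (1.1) with these two flows gives $\langle u_0+f+\theta b,b\rangle=0$ for all $|\theta|\le1/2$, which is impossible. ∎

COROLLARY 2.2: Let $N\subset]-1,1[$. There are a network and a toll for which $\theta\mapsto u(A,f+\theta b)$ has neither a right nor a left derivative, even weakly, at any point of $N$, if and only if $N$ has measure zero.

PROOF: A Lipschitz curve in a Hilbert space is differentiable almost everywhere, which gives necessity.

For sufficiency we use a classical construction (cf. [14]). Starting from $G_0=]-1,1[$, choose open sets $G_n\supset G_{n+1}\supset N$ with

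$$\int_{G_{n+1}}\frac{ds}{\operatorname{dist}(s,\partial G_n)}\le2^{-n}.$$

Let $R(0)=0$, with $R'=-1$ on $G_n\setminus G_{n+1}$ for odd $n$ and $R'=0$ elsewhere.

Join $\theta\in N$ to either end of its component in $G_n$. The length of this interval tends to zero, and $G_{n+1}$ fills at most a fraction $2^{-n}$ of it. Hence the difference quotients of $R$ on each side of $\theta$ accumulate at both $0$ and $-1$. Apply Theorem 2.1. ∎

## 3. - Loss of differentiability for smooth data

From now on $t\equiv0$, as in Section 3 of [1]. We start from a network such that

$$A,\bar f\in C^\infty(\overline\Omega),\qquad \bar u=u(A,\bar f)\in K\cap C^\infty(\overline\Omega),\qquad \bar u_1,\bar u_2\ge c_0>0 .\tag{3.1}$$

Write $\bar u=\operatorname{rot}\bar U$. Since $\bar u$ is strictly positive, $A\bar u+\bar f\perp H$.

For $b\in L^2$, let $\mathcal Lb$ be the element of $H$ such that $A\mathcal Lb+b\perp H$. This is the change of flow predicted by the linear Dirichlet problem (1.6) of [1]. It vanishes only if $b$ is a gradient.

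We use the four sequences

$$m_n=e^{-(4n)^2},\qquad\theta_n=e^{-(4n+1)^2},\qquad s_n=e^{-(4n+2)^2},\qquad\theta_n'=e^{-(4n+3)^2}.$$

The ratios $\theta_n/m_n$, $s_n/\theta_n$, $\theta_n'/s_n$ and $\sum_{j>n}m_j/\theta_n'$ all tend to zero.

THEOREM 3.1: Assume $t\equiv0$ and (3.1). For small $\varepsilon>0$ there are $f^\varepsilon\in C^\infty(\overline\Omega)$, with $\|f^\varepsilon-\bar f\|\to0$ and with optimal flows $u^\varepsilon=u(A,f^\varepsilon)\in K\cap C^\infty(\overline\Omega)$, having the following property. For every bounded symmetric matrix $B(x)$ and every $b\in L^2$, the quotients

$$v^\varepsilon_\theta=\theta^{-1}\big\{u(A+\theta B,f^\varepsilon+\theta b)-u^\varepsilon\big\}$$

satisfy

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\|v^\varepsilon_{\theta_n}\|=0,\qquad \lim_{\varepsilon\to0}\limsup_{n\to\infty}\|v^\varepsilon_{\theta_n'}-\mathcal L(b+B\bar u)\|=0.\tag{3.2}$$

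In particular, if $b+B\bar u$ is not a gradient and $\varepsilon$ is small enough (depending on $B$ and $b$), then $v^\varepsilon_\theta$ has no weak limit as $\theta\to0^+$.

We place thin strips along many streamlines of $\bar u$. In a strip of generation $n$, the horizontal flow is of order $s_n$, and vertical travel carries a penalty of total weight of order $m_n$. A perturbation of size $\theta_n$ can neither pay the penalty nor make much use of the horizontal flow, so it is blocked. At size $\theta_n'$, each generation allows one of these two things.

PROOF: *a) The strips.* Let $\sigma=\varepsilon^4$ and $I_n=[4^{-n}\sigma,2\cdot4^{-n}\sigma]$ for $n\ge1$. We define smooth $\varepsilon$-periodic functions $\Phi',\mu_n,S$ by their values on $[0,\varepsilon[$.

We take $0\le\Phi'\le1$, vanishing exactly on $[0,\sigma]$ and equal to $1$ on $[2\sigma,\varepsilon-\sigma]$, and we set $\Phi(\xi)=\int_0^\xi\Phi'$. The function $\mu_n\ge0$ is a fixed bump rescaled to have support in $I_n$ and mean value $1$. Finally,

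$$S(\xi)=\kappa\Big(1-\chi\Big(\frac{\xi}{4\sigma}\Big)\Big)\sum_{n\ge1}(s_n-s_{n+1})\,\chi\Big(\frac{4^n\xi}{\sigma}\Big),\qquad \mu=\kappa\sum_{n\ge1}m_n\mu_n .$$

Both series converge with all derivatives. Choose $\kappa=\kappa(\varepsilon)>0$ so that $(1+a_2)(|S|+|S'|)+\mu\le\varepsilon^3$. Then:

- $S\ge0$, and $S=\kappa s_n$ on $I_n$;
- $S'<0$ only where $\Phi'=1$;
- $\Phi'+S>0$ outside $\varepsilon\mathbb Z$.

Below, these functions are evaluated at $\xi=\bar U(x)$. Since $|\partial_1\bar U|\ge c_0$, the integral over $\Omega$ of a nonnegative $\varepsilon$-periodic function of $\bar U$ is at most a fixed multiple of its mean value.

The function $G=\Phi(\bar U)+x_2S(\bar U)$ satisfies

$$\operatorname{rot}G=(\Phi'+x_2S')\,\bar u+Se_1,\qquad \Phi'+x_2S'\ge\Phi'/2,\tag{3.3}$$

and hence $\operatorname{rot}G\ge0$. Moreover $|G-\bar U|\le C\varepsilon^3$ and $\|\nabla(G-\bar U)\|^2\le C\varepsilon^3$.

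*b) Restoring the demand.* Let $\Gamma(a,r)$ be the convolution of $\max\{-r^+,\min\{a,r^+\}\}$ with a radial mollifier of radius $\varepsilon^2/2$. Its first and second derivatives are bounded, and

$$0\le\Gamma_a\le1,\qquad|\Gamma_r|\le1-\Gamma_a ,$$

because these convex conditions hold before mollification. Also, $\Gamma=0$ for $r\le-\varepsilon^2/2$, and $\Gamma=a$ for $r\ge|a|+\varepsilon^2$.

Put $r=\varepsilon(\rho-\varepsilon)$ and $\Omega_\varepsilon=\{x\in\Omega:\rho>3\varepsilon\}$. For smooth $F$ define $\mathcal CF=\bar U+\Gamma(F-\bar U,r)$. Then $\mathcal CF=\bar U$ near $\partial\Omega$, and

$$\operatorname{rot}\mathcal CF=(1-\Gamma_a)\bar u+\Gamma_a\operatorname{rot}F+\Gamma_r\operatorname{rot}r .$$

As soon as $\varepsilon|\nabla\rho|\le c_0$, it follows that

$$\operatorname{rot}F\ge0\ \Rightarrow\ \operatorname{rot}\mathcal CF\in K,\qquad\quad |F-\bar U|\le\varepsilon^2\ \Rightarrow\ \mathcal CF=F\text{ in }\Omega_\varepsilon.\tag{3.4}$$

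*c) The cost.* Take $\zeta\in C_c^\infty(\Omega_\varepsilon)$, with $0\le\zeta\le1$ and $\zeta=1$ where $\rho\ge4\varepsilon$. Set

$$u^\varepsilon=\operatorname{rot}\mathcal CG,\qquad\lambda=\zeta\mu\,e_2,\qquad f^\varepsilon=\bar f+A(\bar u-u^\varepsilon)+\lambda .$$

These fields are smooth, and $u^\varepsilon\to\bar u$, $f^\varepsilon\to\bar f$ in $L^2$. By (3.3) and (3.4), $u^\varepsilon\in K$ and

$$u^\varepsilon=(\kappa s_n,0)\quad\text{where }\zeta\mu_n\ne0.\tag{3.5}$$

Hence $(\lambda|u^\varepsilon)=0$, and $u^\varepsilon=u(A,f^\varepsilon)$ by Lemma 1.1.

It suffices to prove (3.2) for $B=0$. Indeed, the perturbed flow $u_\theta$ equals $u(A,f^\varepsilon+\theta(b+Bu_\theta))$. By (1.2) it tends to $u^\varepsilon$ as $\theta\to0$, and its quotient differs from that of the direction $(0,b+B\bar u)$ by at most $\|B\|_\infty\|u_\theta-\bar u\|/\nu$.

Let then $B=0$, and write $v_\theta$ for $v_\theta^\varepsilon$. Inequality (1.1) becomes

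$$\langle Av_\theta+b+\theta^{-1}\lambda,\ v-v_\theta\rangle\ge0\quad\text{whenever }u^\varepsilon+\theta v\in\overline K.\tag{3.6}$$

By (3.5), the second component of $v_\theta$ is nonnegative where $\lambda\neq0$, so $\langle\lambda,v_\theta\rangle\ge0$. The choice $v=0$ gives

$$\nu\|v_\theta\|^2+\theta^{-1}\langle\lambda,v_\theta\rangle\le-\langle b,v_\theta\rangle\le\|b\|^2/\nu.\tag{3.7}$$

*d) The scales $\theta_n$.* Write $v_{\theta_n}=(v_1,v_2)=\operatorname{rot}V_n$, with $V_n\in H^1_0$. By (3.5), $v_1\ge-\kappa s_n/\theta_n$ and $v_2\ge0$ where $\zeta\mu_n\neq0$. By (3.7),

$$\int_\Omega\zeta\mu_nv_2\,dx\le\frac{\|b\|^2\theta_n}{\nu\kappa m_n}\to0 .$$

Fix a nonnegative $\psi\in C_c^\infty(\Omega)$, and let $\varepsilon$ be so small that $\zeta=1$ on its support. Since $(\bar u|\nabla V_n)=\bar u_2v_1-\bar u_1v_2$, we obtain

$$\liminf_{n\to\infty}\int_\Omega\psi\mu_n\,(\bar u|\nabla V_n)\,dx\ge0 .$$

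Next, $\mu_n-1=M_n'$ with $|M_n|\le\varepsilon$, and $(\mu_n-1)\bar u=\operatorname{rot}M_n(\bar U)$. An integration by parts gives

$$\Big|\int_\Omega\psi(\mu_n-1)(\bar u|\nabla V_n)\,dx\Big|=\Big|\int_\Omega M_n\,(\operatorname{rot}\psi|\nabla V_n)\,dx\Big|\le\varepsilon\|\nabla\psi\|\,\|b\|/\nu .$$

For each $\varepsilon$, choose a subsequence along which $\|v_{\theta_n}\|$ tends to its upper limit and $V_n$ converges weakly in $H^1_0$ to some $V^\varepsilon$. Then

$$\nu\limsup_n\|v_{\theta_n}\|^2\le-\langle b,\operatorname{rot}V^\varepsilon\rangle,\qquad\int_\Omega\psi\,(\bar u|\nabla V^\varepsilon)\,dx\ge-\varepsilon\|\nabla\psi\|\,\|b\|/\nu.\tag{3.8}$$

The family $V^\varepsilon$ is bounded in $H^1_0$. By (3.8), any weak limit point $V$ as $\varepsilon\to0$ satisfies $(\bar u|\nabla V)\ge0$. This function has integral zero, so it vanishes. Therefore

$$0=\int_\Omega2x_2V(\bar u|\nabla V)\,dx=-\int_\Omega\bar u_2V^2\,dx,$$

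and $V=0$. Thus $V^\varepsilon\rightharpoonup0$, and (3.8) proves the first relation in (3.2).

*e) The scales $\theta_n'$.* Put $\|v\|_A^2=\langle Av,v\rangle$. In (3.6) we may replace $b$ by $-A\mathcal Lb$. Using $\langle\lambda,v_\theta\rangle\ge0$ and Young's inequality, we find

$$\|v_\theta-\mathcal Lb\|_A^2\le\|v-\mathcal Lb\|_A^2+2\theta^{-1}\langle\lambda,v\rangle\quad\text{whenever }u^\varepsilon+\theta v\in\overline K.\tag{3.9}$$

We now construct suitable fields $v$. Fix $W\in C_c^\infty(\Omega)$. Since $\partial_1\bar U<0$, the map $x\mapsto(\bar U,x_2)$ is a diffeomorphism of $\Omega$ onto an open set. Hence $W=\widehat W(\bar U,x_2)$ with $\widehat W\in C_c^\infty(\mathbb R^2)$. Put

$$W^\varepsilon=\widehat W(\Phi(\bar U),x_2),\qquad L=\|\nabla\widehat W\|_\infty .$$

Then $W^\varepsilon\to W$ in $H^1$, and $W^\varepsilon$ is supported in $\Omega_\varepsilon$ for small $\varepsilon$. Fix such an $\varepsilon$, and define $\Psi_n$ by

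$$\Psi_n(0)=0,\qquad\Psi_n'=1-\chi\Big(\frac{\Phi'+S}{\kappa s_n}\Big).$$

We have $0\le\Psi_n'\le1$, and $\Psi_n'\to0$ outside $\varepsilon\mathbb Z$. Hence $\Psi_n(\bar U)\to0$ uniformly and in $H^1$. Moreover $\Psi_n'=0$ on $I_j+\varepsilon\mathbb Z$ for $j\le n$.

With $\theta=\theta_n'$, let $F_n=G+\theta\big(W^\varepsilon+Lc_0^{-1}\Psi_n(\bar U)\big)$. Then

$$\operatorname{rot}F_n=\big(\Phi'+x_2S'+\theta\Phi'\,\partial_1\widehat W+\theta Lc_0^{-1}\Psi_n'\big)\bar u+\big(S+\theta\,\partial_2\widehat W\big)e_1 .$$

If $\theta L\le1/4$, the coefficient of $\bar u$ is at least $\Phi'/4+\theta Lc_0^{-1}\Psi_n'$. So the second component is nonnegative, and the first is at least

$$c_0\Phi'/4+S-\theta L(1-\Psi_n').$$

This is nonnegative where $\Psi_n'=1$. Elsewhere $\Phi'+S\ge\kappa s_n/2$, and it is nonnegative for large $n$ because $\theta_n'/s_n\to0$. By (3.4), the field

$$z_n=(\operatorname{rot}\mathcal CF_n-u^\varepsilon)/\theta_n'$$

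is admissible in (3.9).

To find its limit, write $\mathcal CF_n-\mathcal CG=q_n(F_n-G)$, where

$$q_n=\int_0^1\Gamma_a\big(G-\bar U+s(F_n-G),r\big)\,ds .$$

The functions $q_n$ are bounded in $C^1(\overline\Omega)$ and equal $1$ in $\Omega_\varepsilon$ for large $n$. Hence

$$z_n=\operatorname{rot}W^\varepsilon+Lc_0^{-1}\operatorname{rot}\big(q_n\Psi_n(\bar U)\big)\to\operatorname{rot}W^\varepsilon\quad\text{in }L^2.$$

Where $\lambda\ne0$ we have $\Phi'=0$, so the second component of $z_n$ is $Lc_0^{-1}\Psi_n'\bar u_2$. It vanishes on the strips of generations $j\le n$. Therefore

$$\langle\lambda,z_n\rangle\le C\sum_{j>n}m_j=o(\theta_n').$$

Now (3.9) gives

$$\limsup_n\|v_{\theta_n'}-\mathcal Lb\|_A\le\|\operatorname{rot}W^\varepsilon-\mathcal Lb\|_A .$$

Let $\varepsilon\to0$, and then let $\operatorname{rot}W$ tend to $\mathcal Lb$. This proves the second relation in (3.2). The last assertion of the theorem follows from the weak lower semicontinuity of the norm. ∎

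If $A=I$ and $b\in H$, then $\mathcal Lb=-b$. With $B=0$, the norms of the quotients therefore come, for small $\varepsilon$, as close as we wish to both ends of the interval $[0,\|b\|]$ allowed by (1.2).

## 4. - An example with design parameters

Section 4 of [1] takes $A=\operatorname{diag}(\alpha_1,\alpha_2)$ constant, and treats these coefficients and the size of a change in demand as control parameters. Differentiability can fail even for parameters of this simple kind.

On the unit square let

$$A=I,\qquad\bar u=(1+x_2,\,1),\qquad\varphi=\bar u|_{\partial\Omega},\qquad\bar f=(2-x_2,\,1).$$

Since $\bar u+\bar f$ is constant, (3.1) holds. For both $B=\operatorname{diag}(1,0)$ and $B=I$ we find $\mathcal L(B\bar u)=\operatorname{rot}V\neq0$, where

$$-\Delta V=1\ \text{ in }\Omega,\qquad V=0\ \text{ on }\partial\Omega .$$

Fix $\varepsilon$ so small that the last assertion of Theorem 3.1 applies to both matrices, with $b=0$.

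The first choice shows that the optimal flow for the smooth cost

$$\alpha_1u_1^2+u_2^2+2(f^\varepsilon|u)$$

has no right derivative with respect to $\alpha_1$ at $\alpha_1=1$.

For the second choice, note that the optimal flow for the cost $(I,f^\varepsilon)$ and the demand $(1+\theta)\varphi$ is

$$(1+\theta)\,u\big((1+\theta)I,f^\varepsilon\big).$$

It has no right derivative at $\theta=0$, even weakly. Thus, with a smooth cost and a smooth, strictly positive demand, the effect of a uniform growth of the demand need not have a first-order approximation.
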